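# Dung's Argumentation Framework: Optimal Translations into Inconsistent Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood, Hecher and Ngonga Ngomo showed that an argumentation framework with $n$ arguments can be translated into a table with functional and inclusion dependencies, one tuple per argument, so that extensions become repairs. For admissible and preferred semantics they use up to $3(n+1)$ attributes, $n$ functional dependencies and $n+1$ inclusion dependencies. We determine the optimal worst-case cost of such a translation. We prove that $n+1$ attributes suffice, whereas $n-9$ are necessary for admissible and $n-O(\log n)$ for preferred semantics. The same lower bounds hold for the number of inclusion dependencies. The optimal number of functional dependencies is $(\frac12+o(1))\,n/\log n$. The optimal number of attributes is $\Theta(\log n)$ for conflict-free and naive semantics, and $\Theta(n)$ for stable, stage and semi-stable semantics. These upper bounds are attained in polynomial time, and the lower bounds hold for every table with one tuple per argument. Finally, in the same setting, functional and inclusion dependencies cannot express complete semantics, but adding tuple-generating dependencies suffices.

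## 1 Introduction

Abstract argumentation [7] and database repairing both select acceptable parts of conflicting information. An argumentation framework (AF) is evaluated through its extensions, and an inconsistent database through its repairs.

Mahmood, Hecher and Ngonga Ngomo [11] translated the first formalism into the second. Each argument becomes one tuple of a single table. Functional dependencies (FDs) express conflicts, and inclusion dependencies (IDs) express defense. Their main theorem identifies admissible sets with repairs and preferred extensions with maximal repairs, in a table of width $3(n+1)$. They obtain tables of linear width for five further semantics, and ask which constraints can express complete and grounded semantics.

This leaves open how much of the database is really needed. We give narrower tables for all seven semantics of [11] and prove lower bounds that match in order of magnitude. For admissible and preferred semantics the leading constants match as well.

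**Contributions.** Table 1 summarizes the bounds on the width. Throughout, we keep the model of [11]: a single table with one tuple per argument.

- For admissible and preferred semantics, one fixed Boolean table of width $n+1$ serves all AFs with $n$ arguments, with the same bounds on the numbers of dependencies as in [11]. The width and the number of IDs are optimal up to an additive $O(1)$ for admissible and $O(\log n)$ for preferred semantics. These IDs repeat an attribute on their left side. The same width is achieved without repetition by at most one ID per attack.
- If all dependencies must be unary, as in the construction of [11], width $(2+o(1))n$ suffices. For admissible semantics, $2n-18$ is then necessary.
- For all seven semantics, the optimal worst-case number of FDs is $(\frac12+o(1))\,n/\log n$. For admissible and preferred semantics, a single translation is asymptotically optimal in width, FDs and IDs at once.
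- We answer the question of [11] on complete and grounded semantics (Theorem 13).

| Semantics | Width in [11] | New width | Worst-case lower bound | Theorems |
|---|---|---|---|---|
| conf, naive | $n+1$ | $10\log n$ | $2\log n-2$ | 2, 4 |
| adm | $3n+3$ | $n+1$ | $n-9$ | 6, 9 |
| adm, unary dependencies | $3n+3$ | $(2+o(1))n$ | $2n-18$ | 6, 9 |
| pref | $3n+3$ | $n+1$ | $n-O(\log n)$ | 6, 10 |
| stab, stag | $2n+3$ | $n+O(\log n)$ | $n/45$ | 11, 12 |
| semi | $3n+3$ | $2n+1$ | $n-O(\log n)$ | 11, 10 |

*Table 1. Number of attributes for large $n$. The upper bounds in the first row assume no self-attacks, as in [11]. The new widths in the first and fifth rows use up to one FD per attack.*

**Related Works.** Translations from databases to argumentation appear in [2, 12]. The recent paper [12] extends that direction to collective attacks. For the direction studied here, we know of no improvement on [11] and no earlier lower bounds on size.

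We use several known ideas. Agree sets are a standard tool for Armstrong relations [1], and unit vectors are a familiar way to represent arbitrary graphs (see, e.g., [4]). Our bound on the number of FDs starts from Lupanov's biclique decomposition [10], with the balanced orientation of Krapivin, Przybocki, Sanhueza-Matamala and Subercaseaux [9]. They partition any graph into bicliques so that each vertex lies in at most $(\frac12+o(1))n/\log n$ of them. We need the stronger property that the bicliques fall into that many vertex-disjoint families. For covers by such families, the order $n/\log n$ goes back to Pudlák and Rödl [13]. Our lower bounds use counting and fooling-set arguments, together with a database form of the conflict-sensitivity property of [6].

## 2 Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$.

**Abstract Argumentation.** An AF is a finite directed graph $\mathcal F=(A,R)$, and $n=|A|$. We write $N^-(a)$ for the attackers of $a$ and $N^+(a)$ for the arguments attacked by $a$. The *range* of $S\subseteq A$ is $S^+=S\cup\bigcup_{a\in S}N^+(a)$. The set $S$ *defends* $b$ if it meets $N^-(a)$ for every $a\in N^-(b)$.

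A set is *conflict-free* (conf) if it spans no attack, and *admissible* (adm) if it also defends its members. *Naive* and *preferred* (pref) extensions are the inclusion-maximal conflict-free and admissible sets, respectively. *Stage* (stag) and *semi-stable* (semi) extensions are the conflict-free and admissible sets, respectively, with inclusion-maximal range. A *stable* (stab) extension is a conflict-free set with range $A$. We call these the *seven semantics*. A stable extension is an extension under all seven. If one exists, then stable, stage and semi-stable extensions coincide.

An admissible set is *complete* if it contains every argument it defends. The least complete extension is the *grounded* extension [7].

**Databases and Repairs.** A *database* consists of a table $T$ with one tuple per argument and a set of dependencies. We identify each argument with its tuple. The *width* is the number of attributes. Let $X,Y$ be sequences of attributes and $S\subseteq A$.

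- $S$ satisfies the FD $X\to Y$ if $s[X]=t[X]$ implies $s[Y]=t[Y]$ for all $s,t\in S$.
- $S$ satisfies the ID $X\subseteq Y$ if every $s\in S$ has a *support* in $S$, that is, a tuple $t$ with $s[X]=t[Y]$.

A dependency is *unary* if both sides are single attributes. Until Section 4.2, all dependencies are FDs or IDs.

Following [11], a *repair* is any subset satisfying all dependencies. Given attributes $X$, let $\rho(S)$ be the set of values occurring in $S$ under $X$. A repair $S$ is *maximally covering* if $\rho(S)$ is inclusion-maximal among repairs, and *fully covering* if $\rho(S)=\rho(A)$.

A database *represents* $\mathcal S\subseteq 2^A$ if $\mathcal S$ is its family of repairs, of maximal repairs, or of maximally or fully covering repairs for some $X$. Our lower bounds hold for all four choices.

**Lemma 1.** *Suppose that a database represents $\mathcal S$.*

1. *If any two elements of $Q$ lie together in a member of $\mathcal S$, then $Q$ satisfies all FDs.*
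2. *A union of repairs satisfies all IDs.*
3. *A repair containing a member of $\mathcal S$ belongs to $\mathcal S$. This holds for arbitrary constraints.*

*Proof.* An FD is violated by a pair of tuples, and supports survive unions. This gives (1) and (2). For (3), let $S\in\mathcal S$ and let $P\supseteq S$ be a repair. If $S$ is maximal, then $P=S$. If $S$ is maximally or fully covering, then $\rho(P)=\rho(S)$, so $P$ is as well. ∎

## 3 An Optimal DB View of Abstract Argumentation

We first treat conflicts, then defense, and finally combine the two.

### 3.1 Conflict DBs via Functional Dependencies

The *conflict graph* of $\mathcal F$ joins two distinct arguments if one attacks the other. The *violation graph* of a set of FDs joins two tuples if together they violate one of the FDs. If the two graphs coincide and there are no self-attacks, then the repairs under these FDs are the conflict-free sets, and the maximal repairs are the naive extensions.

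Self-attacks can be handled as in [11], by two more attributes and one unary ID $u_*\subseteq v_*$. Here $v_*$ is constantly $0$, and $u_*$ is the indicator of the self-attacking arguments.

**Theorem 2.** *For $n\ge3$, one can compute in polynomial time a table of width at most $10\log n$ and at most $|R|$ FDs whose violation graph is the conflict graph of $\mathcal F$.*

*Proof.* For every ordered pair $(e,e')$ of distinct two-element subsets of $A$, we require a Boolean attribute on which the tuples of $e$ agree and those of $e'$ differ. There are fewer than $n^4/4$ requirements.

A uniformly random column meets each requirement with probability $1/4$, since two distinct nonzero linear forms over $\mathbb F_2$ are independent. Each event depends on at most four bits. The method of conditional expectations therefore finds, in polynomial time, a column meeting at least a quarter of the outstanding requirements. So $\lceil\log_{4/3}(n^4/4)\rceil$ columns suffice. Add an attribute $\mathit{name}$ with $a[\mathit{name}]=a$. The width is at most $10\log n$.

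For each conflict $e$, let $X_e$ list the Boolean attributes on which its tuples agree. The FD $X_e\to\mathit{name}$ is violated by $e$ and by no other pair. ∎

The next construction minimizes the number of FDs instead.

**Theorem 3.** *One can compute in polynomial time a table and unary FDs whose violation graph is the conflict graph of $\mathcal F$, such that both the width and the number of FDs are at most $(\frac12+o(1))\,n/\log n$.*

*Proof.* Call a family of vertex-disjoint complete bipartite subgraphs (bicliques) of the conflict graph a *round*. We first cover all edges by few rounds. We may assume that $n$ is large. Put

$$\lambda=\lceil\log n\rceil,\qquad \ell=\lfloor\log n-6\log\lambda\rfloor,\qquad \beta=\Big\lceil\frac{n}{2\lambda^2\ell}\Big\rceil,\qquad H=2^\ell\lambda^2.$$

Split $A$ into $\lambda^2$ parts $V_p$, each consisting of $2\beta$ possibly empty blocks $V_{p,i}$ of size at most $\ell$.

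*Edges within parts.* Number the vertices of each part consecutively, and color the edge $\{i,j\}$ by $i+j$ modulo $2\beta\ell$. Each color class is a matching. This gives $2\beta\ell$ rounds.

*Edges between parts.* Say that $V_{p,i}$ *serves* the vertices of $V_{q,j}$ if either $p<q$ and $i\equiv j\pmod 2$, or $p>q$ and $i\not\equiv j\pmod 2$. Of two blocks in different parts, exactly one serves the other. Each vertex outside $V_p$ is served by $\beta$ blocks of $V_p$.

For each $p$, create a *phase* of $H+\lceil\beta\lambda/(\lambda-1)\rceil$ empty rounds. Process in turn each block $B$ of $V_p$ and each nonempty $P\subseteq B$. Let $W$ consist of the vertices served by $B$ whose neighborhood in $B$ is exactly $P$. Call a round of the phase *available* if it uses no vertex of $B$. While $W\ne\emptyset$, choose an available round in which the set $W'$ of unused vertices of $W$ is largest. Add the biclique $(P,W')$ to that round and delete $W'$ from $W$.

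As long as $B$ occurs in at most $H$ rounds of the phase, at least $\beta\lambda/(\lambda-1)$ rounds are available. A vertex of $W$ occurs in at most $\beta$ rounds of the phase, at most once per block serving it. It is thus unused in at least a $1/\lambda$ fraction of the available rounds. Averaging gives $|W'|\ge|W|/\lambda$.

Since $n(1-1/\lambda)^{\lambda^2}<1$, each $P$ takes at most $\lambda^2$ steps. By induction, $B$ never occurs in more than $H$ rounds of the phase, and the procedure covers all edges between parts. It runs in polynomial time because $2^\ell\le n$. The total number of rounds is

$$2\beta\ell+\lambda^2\Big(H+\Big\lceil\frac{\beta\lambda}{\lambda-1}\Big\rceil\Big)=(1+o(1))\frac n{2\ell}+O\Big(\frac n{\lambda^2}\Big).$$

*The table.* Give each round an attribute $x$ on which two distinct tuples agree exactly when they lie in the same biclique of that round. Add the attribute $\mathit{name}$ and the $\lambda^2$ indicators $y_p$ of the parts. Use $x\to y_p$ for a round of phase $p$, and $x\to\mathit{name}$ for a color class. Each FD is violated exactly by the edges of its round. ∎

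Neither IDs nor a different kind of repair can substantially improve these bounds.

**Theorem 4.** *For every large $n$ there is a symmetric AF $\mathcal F$ with $n$ arguments and no self-attacks such that, for each of the seven semantics $\sigma$, every database representing $\sigma(\mathcal F)$ has*

1. *at least $(\frac12-o(1))\,n/\log n$ FDs,*
2. *width at least $2\log n-2$, and*
3. *width at least $(\frac12-o(1))\,n/\log n$ if its FDs are unary.*

*Proof.* Let $\lambda=\lceil\log n\rceil$ and $N=n-8\lambda^2$. Fix a set $V$ of $N$ strings in $\{0,1\}^\lambda$, and let $G$ be any graph on $V$. For each $(i,j,x,y)\in[\lambda]^2\times\{0,1\}^2$, add a *test* vertex adjacent to all $w\in V$ with $w_i=x$ and $w_j=y$. Give each test a pendant neighbor. Reading edges as mutual attacks yields an AF $\mathcal F_G$, in which every maximal independent set is stable.

We claim that in any representation of $\sigma(\mathcal F_G)$, the violation graph on $V$ is $G$. A non-edge extends to a stable extension, so it violates no FD.

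Now let $\{u,v\}$ be an edge of $G$. Let $J$ consist of the tests adjacent to neither $u$ nor $v$, and the pendant neighbors of all other tests. Every $w\in V\setminus\{u,v\}$ has a neighbor in $J$, obtained by choosing $i,j$ with $w_i\ne u_i$ and $w_j\ne v_j$. Hence $J\cup\{u\}$ and $J\cup\{v\}$ are stable. If $\{u,v\}$ satisfied the FDs, so would $J\cup\{u,v\}$. Lemma 1(2) and (3) would then make this set an extension, although it contains a conflict. This proves the claim.

There are $2^{(1/2-o(1))n^2}$ choices for $G$. We count the violation graphs on $V$ of small databases.

1. For an FD $X\to Y$, order $V$ so that the classes of agreement on $X$, and on $XY$, are intervals. The order and the interval boundaries determine its violation graph. So $f$ FDs give at most $(N!\,3^N)^f\le(3N)^{Nf}$ graphs.
2. At width $k$, the graph is determined by the equality pattern of each column and by the list of those sets of attributes on which exact agreement causes a violation. This gives at most $N^{Nk}2^{2^k}$ graphs.
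3. At width $k$ with unary FDs, there are at most $N^{Nk}2^{k^2}$ graphs.

Fix $\varepsilon>0$. The three counts are a vanishing fraction of all graphs when, respectively, $f\le(\frac12-\varepsilon)n/\log n$, $k\le2\log n-2$, and $k\le(\frac12-\varepsilon)n/\log n$. So almost every $G$ satisfies all three bounds. ∎

### 3.2 Defense DBs via Inclusion Dependencies

The defense database of [11] has two attributes per argument, and conflicts need further attributes. We show that a single attribute per argument can do all of this work.

The *unit table* has attributes $z$ and $e_c$ for $c\in A$. The tuple $a$ has value $1$ under $e_a$ and $0$ everywhere else.

**Lemma 5.** *On the unit table, the following hold.*

1. *For $a\in A$ and $U\subseteq A\setminus\{a\}$, there is an FD $\varphi(a,U)$ that $S$ violates iff $a\in S$ and $S\cap U\ne\emptyset$.*
2. *For disjoint $M,W\subseteq A$ with $M\neq\emptyset$, there is an ID $\iota(M,W)$ that $S$ violates iff $S\cap M\ne\emptyset$ and $S\cap W=\emptyset$.*

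*Proof.* For (1), take $X\to e_a$, where $X$ lists $z$ and all $e_c$ with $c\notin U\cup\{a\}$. Two distinct tuples agree on $X$ iff both lie in $U\cup\{a\}$. They differ on $e_a$ iff one of them is $a$.

For (2), write $M=\{b_1,\dots,b_r\}$ and $A\setminus(M\cup W)=\{c_1,\dots,c_s\}$, and take

$$X=(\underbrace{z,\dots,z}_{r},e_{c_1},\dots,e_{c_s})\ \subseteq\ Y=(e_{b_1},\dots,e_{b_r},e_{c_1},\dots,e_{c_s}).$$

If $t\notin M$, then $t[X]=t[Y]$, so $t$ supports itself. If $t\in M$, then $t[X]$ is the zero vector. The tuples that are zero on $Y$ are exactly those of $W$. ∎

By convention, $\iota(\emptyset,W)$ is omitted.

### 3.3 Inconsistent Databases for AFs

We can now strengthen the main theorem of [11].

**Theorem 6.** *For every AF one can compute in polynomial time a database whose repairs are the admissible sets and whose maximal repairs are the preferred extensions. It has at most $n+1$ IDs, and any one of the following can be achieved:*

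- *(a) the unit table, of width $n+1$, and at most $n$ FDs;*
- *(b) width $n+O(n/\log n)$ and at most $(\frac12+o(1))\,n/\log n$ FDs;*
- *(c) width $2n+O(n/\log n)$, at most $(\frac12+o(1))\,n/\log n$ FDs, and only unary dependencies.*

*In (a) and (b), one may instead use at most $|R|$ IDs, none of which repeats an attribute within a side.*

*Proof.* Let $L$ be the set of self-attacking arguments. A set $S$ is admissible iff it is independent in the conflict graph, avoids $L$, and satisfies for each $a\in A$

$$S\cap N^+(a)\ne\emptyset\ \Longrightarrow\ S\cap N^-(a)\ne\emptyset. \tag{1}$$

For (a), use $\iota(L,\emptyset)$ and, for each $a\in A$,

$$\varphi\big(a,\,N^-(a)\setminus\{a\}\big)\qquad\text{and}\qquad\iota\big(N^+(a)\setminus N^-(a),\,N^-(a)\big).$$

By Lemma 5, these express exactly the three conditions. For (b), keep the IDs, append the attributes of Theorem 3, and use its FDs instead.

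For (c), start from Theorem 3 and add $u_*\subseteq v_*$. Then add the defense IDs $u_a\subseteq v_a$ of [11], where $u_a$ is the indicator of $N^+(a)\cup N^-(a)$ and $v_a$ is the indicator of $N^-(a)$. A tuple with $u_a=0$ supports itself. The supports of any other tuple are the members of $N^-(a)$. So this ID expresses (1).

Finally, $\iota(M,W)$ is equivalent to the IDs $\iota(\{b\},W)$ for $b\in M$, which have no repetitions. Splitting in this way produces at most one ID per attack. ∎

**Example 7.** Let $a$ and $b$ attack each other, and let $b$ attack $c$. On the unit table, the conflicts are expressed by $(z,e_c)\to e_a$ and $(z,e_a)\to e_c$. The ID $(z,e_b)\subseteq(e_c,e_b)$ says that $c$ needs $a$. The repairs are $\emptyset$, $\{a\}$, $\{b\}$ and $\{a,c\}$, which are the admissible sets.

To prove optimality, we force almost every argument to have its own attribute and its own ID. For $m\ge3$, let $C=\mathbb Z_5\times[m]$ be a set of *core* arguments, and let $C_g=\{g\}\times[m]$. For $c\in C_g$ put

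$$K_c=(C_g\cup C_{g+1}\cup C_{g+2})\setminus\{c\}.$$

For distinct $c,c'$, we have $c'\in K_c$ or $c\in K_{c'}$. Also $K_c\cap K_{c'}\ne\emptyset$, because $2(3m-1)>5m$.

**Lemma 8.** *Let $C\subseteq A$ and $\mathcal S\subseteq2^A$. Suppose that for each $c\in C$ there are a set $E_c\in\mathcal S$ containing $c$ and an argument $b_c$ such that $Q_c=E_c\cup\{b_c\}$ has the following properties:*

- *(i) $Q_c\notin\mathcal S$, but any two elements of $Q_c$ lie together in a member of $\mathcal S$;*
- *(ii) for each $d\in K_c$, some $S\in\mathcal S$ satisfies $b_c\in S\subseteq Q_c\cup\{d\}$.*

*Then every database representing $\mathcal S$ has at least $5m$ attributes and at least $5m$ IDs. If its IDs are unary and $\{d\}\in\mathcal S$ for all $d\in C$, then it has at least $10m$ attributes.*

*Proof.* Say that a sequence $Y$ of attributes *isolates* $c$ if all tuples of $K_c$ have the same value on $Y$ and $c$ has a different one. No sequence isolates two distinct $c,c'$. Indeed, assume $c'\in K_c$ and take $d\in K_c\cap K_{c'}$. Isolating $c$ gives $c'[Y]=d[Y]$, whereas isolating $c'$ gives $c'[Y]\ne d[Y]$.

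Fix $c$. By (i) and Lemma 1, $Q_c$ satisfies all FDs but is not a repair. So it violates an ID $X\subseteq Y$. Every tuple of $E_c$ has a support in $E_c$, hence $b_c$ has no support in $Q_c$. In particular, $c[Y]\ne b_c[X]$. By (ii), every $d\in K_c$ must support $b_c$, so $d[Y]=b_c[X]$.

Thus $Y$ isolates $c$. So does any attribute of $Y$ on which $c$ differs from $K_c$. Different core arguments therefore yield different IDs and different attributes.

Under the additional assumptions, the ID has the form $x\subseteq y$, and $d[x]=d[y]$ for all $d\in C$. So $x$ isolates $c$ too. Moreover $x\ne y$, since $b_c$ does not support itself. ∎

**Theorem 9.** *For every $n\ge20$ there is an AF $\mathcal F$ with $n$ arguments such that every database representing $\mathrm{adm}(\mathcal F)$ has width at least $n-9$ and at least $n-9$ IDs. If the IDs are unary, the width is at least $2n-18$.*

*Proof.* Let $m=\lfloor n/5\rfloor-1$, so that $5m\ge n-9$. Core arguments in different groups attack each other, except for the pairs $\{(g,t),(g+1,t)\}$. There are no attacks inside a group. For each $g\in\mathbb Z_5$, add an argument $b_g$ attacked by all of $C_{g-1}$. Pad to $n$ arguments with isolated self-attackers.

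Attacks within the core are symmetric, so every core argument defends itself. For $c=(g,t)$, take $E_c=\{c\}$ and $b_c=b_g$. The set $\{c,b_g\}$ is not admissible, since it does not attack $(g-1,t)$.

For $d\in C_g\setminus\{c\}$, the set $\{c,d,b_g\}$ is admissible. For $d\in C_{g+1}\cup C_{g+2}$, the set $\{d,b_g\}$ is admissible, since $d$ attacks all of $C_{g-1}$. So all hypotheses of Lemma 8 hold. ∎

For preferred semantics, the sets in Lemma 8 must be maximal. We arrange this with logarithmically many extra arguments.

**Theorem 10.** *For every large $n$ there is an AF $\mathcal F$ with $n$ arguments such that $\mathrm{pref}(\mathcal F)=\mathrm{semi}(\mathcal F)$ and every database representing this family has at least $n-22\lceil\log n\rceil-44$ attributes and at least as many IDs as this bound.*

*Proof.* Let $\lambda=\lceil\log n\rceil$ and $m=\lfloor(n-22\lambda-40)/5\rfloor$. Identify the elements $t\in[m]$ with distinct strings in $\{0,1\}^\lambda$. Besides the core, take for each $g\in\mathbb Z_5$ the *auxiliary* arguments $s_g,p_g,l_g,b_g$, and $h_{g,j,x}$ for $j\in[\lambda]$ and $x\in\{0,1\}$. The attacks are as follows.

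1. Any two distinct core arguments attack each other, except for the pairs $\{(g,t),(g+1,t)\}$.
2. $l_g$ attacks itself and all of $C_g$, and $p_g$ attacks $l_g$.
3. $p_g$ and each member of $C_{g+1}$ attack each other.
4. $s_g$ attacks $p_{g-1}$, $p_{g-2}$, and all $s_f$, $b_f$, $h_{f,j,x}$ with $f\ne g$.
5. $h_{g,j,x}$ attacks $h_{g,j,1-x}$ and every $(g-1,t)$ with $t_j\ne x$.
6. Every member of $C_{g-1}$ attacks $b_g$.

An admissible set contains at most one core argument. By rule 1, two of them would have the form $(g,t),(g+1,t)$. The first needs $p_g$ as a defender against $l_g$, and $p_g$ attacks the second.

For $f\in\{g,g+1,g+2\}$, $d\in C_f$ and $t\in[m]$, define

$$E(g,t,d)=\{s_g,d\}\cup\{h_{g,j,t_j}:j\in[\lambda]\}\cup\big(\{p_g,p_{g+1},p_{g+2}\}\setminus\{p_{f-1}\}\big).$$

This set $E$ is conflict-free. Every attacker of an auxiliary member of $E$ is either attacked back or is some $s_{g'}$ with $g'\ne g$, which $s_g$ attacks. The attackers of $d$ that $d$ does not attack back are $l_f$ and some of the $h_{f+1,j,x}$. They are attacked by $p_f\in E$ and by $s_g$, respectively, since $f+1\ne g$. Hence $E$ is admissible.

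Every auxiliary argument outside $E\cup\{b_g\}$ attacks itself or is attacked by $E$. As no second core argument can be added, every admissible superset of $E$ lies in $E\cup\{b_g\}$.

The arguments $h_{g,j,t_j}$ attack all of $C_{g-1}$ except $(g-1,t)$. The only member of $E$ that can attack $(g-1,t)$ is $d$, and it does so iff $d\ne(g,t)$. Consequently:

- if $d=(g,t)$, then $E(g,t,d)$ is preferred;
- otherwise, $E(g,t,d)\cup\{b_g\}$ is preferred.

For $c=(g,t)$, take $E_c=E(g,t,c)$ and $b_c=b_g$. The sets $E(g,t,d)\cup\{b_g\}$ for $d\in K_c$ give condition (ii) of Lemma 8. For (i), note that $Q_c$ is not admissible, and choose $t'\ne t$. The extension $E(g,t',c)\cup\{b_g\}$ contains $c$ and $b_g$. The extension $E(g,t,(g,t'))\cup\{b_g\}$ contains $Q_c\setminus\{c\}$. All remaining pairs lie in $E_c$.

To make preferred and semi-stable extensions coincide, we add self-attacking *markers*, a device familiar from translations between semantics [8]. Give each auxiliary argument a marker that it attacks. Label the core arguments by distinct strings in $\{0,1\}^\lambda$. For each $(j,x)$, add a marker attacked by the core arguments whose label has bit $x$ in position $j$.

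Markers attack only themselves, so the admissible sets do not change. For admissible $S$ and $S'$, the inclusion $S^+\subseteq S'^+$ now implies $S\subseteq S'$, because $S'$ has at most one core argument. So the preferred and semi-stable extensions coincide.

There are $2\cdot5(4+2\lambda)+2\lambda=22\lambda+40$ arguments outside the core. Pad with isolated self-attackers and apply Lemma 8. ∎

By Theorems 4, 9 and 10, the translation in Theorem 6(b) is asymptotically optimal in width, FDs and IDs simultaneously.

## 4 Covering Repairs and Other Semantics

### 4.1 Stable, Semi-stable, and Stage Semantics

We follow the idea of [11] that the range of a set can be read off the values it covers.

**Theorem 11.** *For every AF, the following can be computed in polynomial time.*

1. *A database of width $n+O(\log n)$ with one ID and at most $|R|$ FDs, whose fully covering repairs are the stable extensions and whose maximally covering repairs are the stage extensions.*
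2. *A database of width $2n+1$ with at most $n$ FDs and $n+1$ IDs, whose maximally covering repairs are the semi-stable extensions.*

*With $O(n/\log n)$ further attributes, $(\frac12+o(1))\,n/\log n$ FDs suffice in both cases.*

*Proof.* Take a sequence $X$ of $n$ new attributes. Under $X$, the tuple $a$ lists the members of $\{a\}^+$, padded with copies of $a$. Then $\rho(S)=S^+$ and $\rho(A)=A$.

For (1), append $X$ to the database of Theorem 2 with the ID $u_*\subseteq v_*$. Its repairs are the conflict-free sets. For (2), append $X$ to the database of Theorem 6(a). For the last claim, use Theorems 3 and 6(b) instead. ∎

If the number of IDs and the running time are unrestricted, width $n+1$ suffices for semi-stable semantics, so Theorem 10 is tight up to $O(\log n)$. Take the unit table with the FDs of Theorem 6(a). Let $Q\ne\emptyset$ satisfy these FDs without being semi-stable. Distinct preferred extensions conflict, so $Q$ contains at most one semi-stable extension. Pick $b\in Q$, outside that extension if there is one, and add $\iota(\{b\},A\setminus Q)$. This ID excludes $Q$ and no semi-stable extension. After doing this for all $Q$, the maximal repairs are the semi-stable extensions.

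Stable and stage semantics involve no defense, so one might hope for logarithmic width as in Theorem 2. This is impossible, even when covering repairs and arbitrary IDs are combined.

**Theorem 12.** *For every $n\ge40$ there is an AF with $n$ arguments whose stable, stage and semi-stable extensions coincide, and such that every database representing them has width at least $n/45$.*

*Proof.* Let $M$ be the largest power of two with $5M\le n$. Then $M\ge8$ and $M>n/10$. Define $q_1,\dots,q_M\in\{0,1\}^{2M}$ by letting $q_j$ be the $j$th unit vector of length $M$ followed by the $j$th word of the Hadamard code of length $M$. Any two of these strings differ in exactly $M/2+2$ positions.

We use the usual encoding of clauses by arguments (cf. [5]). For each position $i$, take two mutually attacking *literals* $(i,0),(i,1)$, and identify a string with its set of literals. For each $j$, add a self-attacking argument that is attacked by all literals outside $q_j$. Pad with self-attackers that are attacked by all literals. The family $\mathcal S$ of stable extensions consists of all strings other than $q_1,\dots,q_M$.

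Consider a representation of width $k$. We may assume $k\le M/2$. For $q=q_j$, let $q(i)$ be its literal at position $i$, and let $\bar q(i)$ be the opposite literal. Let $q^i$ and $q^{ii'}$ result from flipping one position and two distinct positions, respectively. These strings belong to $\mathcal S$. By Lemma 1, $q$ satisfies all FDs. So $q$ either violates an ID or is a repair.

*At most $2k$ of the $q_j$ violate an ID.* Suppose that $q(i)$ has no support in $q=q_j$ for some ID. For each $i'\ne i$, it has a support in $q^{i'}$, which must be $\bar q(i')$. Put $Z_j=\{\bar q(i'):i'\ne i\}$. The literal $(j,1)\in q_j$ is not a support. So some attribute $y_j$ is constant on $Z_j$ and takes a different value on $(j,1)$.

Any two of the sets $Z_j$ intersect, since the strings agree in more than two positions. Hence $(j',1)\in Z_j$ implies $y_j\ne y_{j'}$ whenever both attributes are defined. Now $(j',1)\in Z_j$ for all but at most one $j'\in[M]\setminus\{j\}$. So each attribute equals $y_j$ for at most two indices, which proves the claim.

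*If $q=q_j$ is a repair, then some value $v_j\notin\rho(q)$ lies in $\rho(\{\bar q(i)\})$ for all but at most $k$ positions $i$.* No member of $\mathcal S$ contains the repair $q$, so the representation uses covering repairs. As $\mathcal S\ne\emptyset$, it is in either case the family of maximally covering repairs. Thus $\rho(q)\subsetneq\rho(E)$ for some $E\in\mathcal S$.

Choose a position $i$ where $q$ and $E$ differ. Since $q^i\subseteq q\cup E$, we have $\rho(q^i)\subseteq\rho(E)$. Equality holds because $q^i$ is maximally covering. Hence $\rho(q)\subsetneq\rho(q^i)$. Pick $v_j\in\rho(q^i)\setminus\rho(q)$. This value is covered by $\bar q(i)$.

Call $i'\ne i$ *exceptional* if there is a value $w\in\rho(q^{i'})\setminus\rho(q^{ii'})$. Such a $w$ is covered by $q(i)$, so $w\in\rho(q)\subseteq\rho(q^i)$. Since $w\notin\rho(q^{ii'})$, the only tuple of $q^i$ covering $w$ is $q(i')$. Therefore $w$ determines $i'$. The tuple $q(i)$ holds at most $k$ values, so at most $k$ positions are exceptional.

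For every other $i'\ne i$ we have $\rho(q^{i'})\subseteq\rho(q^{ii'})$, and maximality gives equality. So $v_j\in\rho(q^{i'})\setminus\rho(q)$, which means that $\bar q(i')$ covers $v_j$. This proves the claim.

The values $v_j$ are distinct. Indeed, for $j'\ne j$ the string $q_{j'}$ contains more than $k$ literals opposite to $q_j$. So $v_j\in\rho(q_{j'})$, whereas $v_{j'}\notin\rho(q_{j'})$. Counting the occurrences of these values in the $4M$ literals gives

$$(M-2k)(2M-k)\le4Mk.$$

Hence $k\ge2M/9>n/45$. ∎

### 4.2 Complete and Grounded Semantics

A *tuple-generating dependency* (tgd) is a sentence $\forall\bar x\,(\phi\to\exists\bar y\,\psi)$, where the body $\phi$ and the head $\psi$ are conjunctions of table atoms. It is *full* if $\bar y$ is empty, and *local-as-view* (LAV) if $\phi$ is a single atom. LAV tgds generalize IDs and are preserved under unions. Denial constraints generalize FDs and are preserved under subsets (see [3]).

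**Theorem 13.**

1. *There is an AF with five arguments whose complete extensions are represented by no database with denial constraints and LAV tgds.*
2. *For every AF one can compute in polynomial time a database of width $n+2$ whose repairs are the complete extensions. Its least repair is thus the grounded extension. It uses FDs, IDs, $n$ full tgds and, if some argument is unattacked, the empty-body tgd $\exists\bar y\,T(\bar y)$.*

*Proof.* For (1), let $a,a'$ attack each other, let $b,b'$ attack each other, and let $a'$ and $b'$ attack $c$. The sets $\{a\}$, $\{b\}$ and $\{a,b,c\}$ are complete. In any representation, $\{a,b\}$ satisfies the LAV tgds as a union of repairs, and the denial constraints as a subset of a repair. By Lemma 1(3), it would be complete. But it defends $c$.

For (2), extend the database of Theorem 6(a) by an attribute $o$ that is constantly $1$. Fix variables $w_0,w_1$. For $U\subseteq A$, let $\alpha_U$ be an atom with $w_1$ under $o$, with $w_0$ under $z$ and under every $e_c$ for $c\notin U$, and with fresh variables elsewhere. It matches exactly the tuples in $U$, and forces $w_0=0$ and $w_1=1$. Let $\eta_b$ be the atom with $w_1$ under $e_b$ and $o$, and $w_0$ elsewhere. For each $b\in A$, add the full tgd

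$$\alpha_A\wedge\bigwedge_{a\in N^-(b)}\alpha_{N^-(a)}\ \to\ \eta_b.$$

It says that a nonempty set defending $b$ contains $b$. So the nonempty repairs are exactly the nonempty complete extensions. The empty set is complete iff no argument is unattacked, and the last tgd excludes it otherwise. ∎

## 5 Discussion, Conclusion, and Future Work

We determined the worst-case cost of viewing an AF as a table with one tuple per argument. Conflicts alone need only logarithmic width. Admissible and preferred semantics need essentially one attribute and one ID per argument, and a fixed Boolean table attains this. The optimal number of FDs is asymptotically the same for all seven semantics. Complete semantics lies beyond denial constraints and LAV tgds, and becomes expressible once general tgds are allowed.

**Outlook and Future Research Directions.** The leading constant of the optimal width remains open for conflict-free, naive, stable and stage semantics. For preferred semantics with unary dependencies, the optimal width lies between $(1-o(1))n$ and $(2+o(1))n$. The same gap remains for semi-stable semantics when the translation must run in polynomial time. Our lower bounds do not cover translations with auxiliary tuples or several tables.
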